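# THE PRICE OF MISALIGNMENT IN EM WITH AUXILIARY CORRUPTION: A SHARP TRANSITION AT CLEAN WEIGHT ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

EMAC learns from clean and corrupted data by passing both through an auxiliary channel and running expectation maximization (EM) with weight $\rho$ on the clean data. Its recovery guarantee requires the channel to make the two sources exactly indistinguishable. We determine its worst-case total variation bias when they remain at distance $\delta$. The bias is linear in $\delta$ for $\rho>1/2$, and of order $\delta\log(1/\delta)/\log\log(1/\delta)$ at $\rho=1/2$. In both cases we find the leading constant. For $\rho<1/2$ it is of order $\delta^{\alpha(\rho)}$, with an explicit exponent that falls from $1$ to $1/2$ as $\rho$ decreases. Thus EM can amplify a small mismatch polynomially, even when started at the clean distribution. The same exponent governs the accumulation of posterior-sampling errors, and the threshold $1/2$ already occurs for Gaussian noise and for random pixel masking. The upper bounds hold for every channel and need no identifiability assumption.

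## 1 INTRODUCTION

Generative models are often trained with few clean examples and many degraded ones. Three approaches are relevant here: (a) EM methods that reconstruct the data using a known corruption channel (Rozet et al., 2024; Hosseintabar et al., 2025; Lu et al., 2025; Modi et al., 2026), (b) methods that hide an unknown corruption under Gaussian noise, possibly after a learned correction (Daras et al., 2025; Rodriguez-Munoz et al., 2026), and (c) EMAC (Anonymous, 2026), which runs EM with an auxiliary channel in place of the unknown one.

EMAC provably recovers the clean distribution under *alignment*, meaning that clean and corrupted inputs give the same output law. Exact alignment is rarely available. Gaussian noise and independent pixel masking, for example, are injective on distributions, so they never align two different sources. This raises the question: **if the auxiliary channel is aligned only up to $\delta$, how wrong can EMAC be?**

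A natural guess is $O(\delta)$, since reconstructing with the true posterior has error at most $\delta$. We show that this guess is correct exactly when clean pairs form a strict majority of each M-step. We prove three results.

- **Sharp bias.** We determine the worst-case bias for every clean weight, with matching upper and lower bounds (Theorem 1).
- **Imperfect samplers.** We bound the iterates under arbitrary, time-varying sampling errors. The exponent is the same and is again optimal (Theorem 2). Anonymous (2026, Appendix C.5) leaves the effect of such errors open.
- **Standard channels.** We show that polynomial amplification occurs at every $\rho<1/2$ for Gaussian noise and for random masking, two of the channel families tested with EMAC (Theorem 3).

## 2 PRELIMINARIES

### 2.1 Problem Setup

All spaces are standard Borel, and $\mathrm{d_{TV}}(P,Q)=\sup_E|P(E)-Q(E)|$. An *instance* consists of a clean distribution $P_X$, a corrupted distribution $P_Y$ on the same space, and an auxiliary channel $\widehat{\mathbf Q}$. The corruption is unknown, so $P_Y$ is arbitrary. Write

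$$P_{\widehat Y}=\widehat{\mathbf Q}_\#P_X,\qquad P_{\overline Y}=\widehat{\mathbf Q}_\#P_Y .$$

The *misalignment* of the instance is $\mathrm{d_{TV}}(P_{\widehat Y},P_{\overline Y})$. It is at most $\mathrm{d_{TV}}(P_X,P_Y)$.

### 2.2 EMAC

For a prior $\Pi$, let $\Pi_Z=\widehat{\mathbf Q}_\#\Pi$, and let $\mathbf B^\Pi(\cdot\mid z)$ be the posterior of the input given the output $z$. For a clean weight $\rho\in(0,1)$, the population EMAC iteration is

$$P_X^{k+1}=\mathcal T(P_X^k),\qquad \mathcal T(\Pi)=\rho P_X+(1-\rho)\,\mathbf B^\Pi_\#P_{\overline Y}. \tag{1}$$

It is defined when $P_{\overline Y}\ll\Pi_Z$. The *bias* of a fixed point $\Pi$ is $\mathrm{d_{TV}}(\Pi,P_X)$. The law of its reconstructions is exactly $1/(1-\rho)$ times as far from $P_X$, so our results apply to the reconstructed data as well.

**Definition 1** (Worst-case bias). Let $\omega(\rho,\delta)$ be the supremum of the bias over all fixed points of all instances with misalignment at most $\delta$.

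### 2.3 Error Bounds for EM Methods

Anonymous (2026, Equation 57) proves that every prior $\Pi$ with $D_{\rm KL}(P_X\|\Pi)<\infty$ satisfies

$$D_{\rm KL}\big(P_X\,\big\|\,\rho P_X+(1-\rho)\mathbf B^\Pi_\#P_{\widehat Y}\big)\le(1-\rho)\,D_{\rm KL}(P_X\|\Pi). \tag{2}$$

Hence $\omega(\rho,0)=0$. Without alignment, that paper shows that the likelihood converges, but it does not bound the bias. The update (1) also appears, for a known channel, in SFBD-OMNI (Lu et al., 2025).

DiffEM (Hosseintabar et al., 2025) allows inexact steps, but needs identifiability to control the error in the clean distribution. Modi et al. (2026) prove stability under Lipschitz and condition-number assumptions. Mallik (2026) gives perturbation bounds for locally contractive EM maps. Khelifa et al. (2026) bound error accumulation from both sides when a model is retrained on fresh data and its own samples, a recursion with no posterior step. To our knowledge, neither the order of $\omega$ nor a superlinear lower bound on it was known.

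## 3 MOTIVATION: LIMITATIONS OF CONTRACTION ARGUMENTS

**Total variation contracts only under a clean majority.** Since $\mathbf B^\Pi_\#\Pi_Z=\Pi$, data processing gives

$$\mathrm{d_{TV}}(\mathbf B^\Pi_\#P_{\widehat Y},P_X)\le \mathrm{d_{TV}}(P_{\widehat Y},\Pi_Z)+\mathrm{d_{TV}}(\Pi,P_X)\le2\,\mathrm{d_{TV}}(\Pi,P_X). \tag{3}$$

The errors $e_k=\mathrm{d_{TV}}(P_X^k,P_X)$ therefore satisfy $e_{k+1}\le(1-\rho)(2e_k+\delta)$. This is a contraction only for $\rho>1/2$.

**KL contraction loses a square root.** Inequality (2) holds for every $\rho$. Perturbing it gives a KL error $O_\rho(\delta)$, as shown in Equation 14 below. Pinsker's inequality turns this into a bias of $O_\rho(\sqrt\delta)$. We will see that the exponent $1/2$ is not optimal for any fixed $\rho$.

**A clean majority limits the benefit of corrupted data.** Taking $\rho>1/2$ has a cost when the clean distribution is itself estimated.

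**Proposition 1** (Limited gain under a clean majority). *Assume exact alignment, and replace the term $\rho P_X$ in (1) by $\rho\widetilde P$ for an estimate $\widetilde P$. Every fixed point satisfies*

$$\mathrm{d_{TV}}(\Pi,P_X)\ge\frac{\rho}{3-2\rho}\,\mathrm{d_{TV}}(\widetilde P,P_X).$$

*Proof.* We have $\rho(\widetilde P-P_X)=(\Pi-P_X)-(1-\rho)(\mathbf B^\Pi_\#P_{\widehat Y}-P_X)$. Apply the triangle inequality and (3). □

To improve on $\widetilde P$ by more than a factor of four, EMAC must therefore use $\rho<1/2$.

## 4 MAIN RESULTS

Define

$$\alpha(\rho)=\frac12+\inf_{s>0}\frac1{2s}\operatorname{arsinh}\Big(\sqrt{\tfrac{\rho}{1-\rho}}\,\cosh s\Big). \tag{4}$$

This exponent increases from $1/2$ to $1$ on $(0,1/2]$.

Table 1: The exponent in Equation 4, to two decimals. The value $3/4$ at $\rho=1/9$ is exact.

| $\rho$ | 0.01 | 1/9 | 0.25 | 0.4 | $\ge 0.5$ |
|---|---|---|---|---|---|
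| $\alpha(\rho)$ | 0.58 | 0.75 | 0.87 | 0.96 | 1 |

**Theorem 1** (Sharp bias under misalignment). *Let $0<\delta\le1$.*

*(a) If $\rho>1/2$, then $\omega(\rho,\delta)\le\frac{1-\rho}{2\rho-1}\,\delta$, and the ratio of the two sides tends to $1$ as $\delta\to0$.*

*(b) As $\delta\to0$,*

$$\omega(1/2,\delta)=\Big(\frac12+o(1)\Big)\frac{\delta\log(1/\delta)}{\log\log(1/\delta)}.$$

*(c) If $\rho<1/2$, then $\alpha=\alpha(\rho)\in(1/2,1)$ and*

$$\frac{e^{-6/(1-\alpha)}}{224}\,\min\{1,\delta/\rho\}^{\alpha}\le\omega(\rho,\delta)\le\frac{20}{1-\alpha}\,\min\{1,\delta/\rho\}^{\alpha}.$$

*The lower bounds come from finite instances in which the iterates started at $P_X^0=P_X$ converge to the biased fixed point. They persist under the stronger condition $\mathrm{d_{TV}}(P_X,P_Y)\le\delta$, with $\delta$ replacing $\delta/\rho$ in (c).*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The constants in (c) stay bounded away from $0$ and $\infty$ as $\rho\to0$. So the theorem determines $\omega$ up to universal factors jointly in $\delta$ and $\rho\le1/4$.

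For a concrete case, take $\rho=1/9$ and a corruption that alters only a $\delta$ fraction of the samples. Pooling the two sources has bias at most $\delta$, while EMAC can converge to a bias of order $\delta^{3/4}$.

**Why amplification occurs.** Suppose one observation appears too often. EM raises the mass of the inputs that explain it. Those inputs now overproduce their other observations, so EM lowers the mass of further inputs that share them. Each link of this chain reverses the sign and multiplies the displaced mass by up to $(1-\rho)/\rho$. Approaching that factor requires each input to be much more probable than the previous one, which shortens the chain. The infimum in (4) balances gain against length. The chain needs a random channel: for a deterministic channel the bias is exactly $1-\rho$ times the misalignment (Lemma 1).

**Proof idea and related tools.** The fixed-point equation becomes exactly linear when densities are taken relative to the fixed point. We test it against a nonlinear function and reduce the estimate to an inequality in two scalars. Reductions of this kind are classical for symmetric Markov semigroups (Liskevich & Perelmuter, 1995; Haase et al., 2016). For $\rho<1/2$, the number $p=1/\alpha$ solves

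$$\max_{0\le t\le1}\frac{t^{p-1}-t}{1+t^p}=\sqrt{\frac\rho{1-\rho}}.$$

The left side is the known numerical radius of the quarter turn in real $\ell_p^2$ (Martín et al., 2011). The usual $L^p$ estimate degenerates at this $p$. We make the test function linear near zero, which gives a weak-$L^p$ estimate with no logarithmic loss. The lower bounds are modelled on radial eigenfunctions of regular trees (Figà-Talamanca & Picardello, 1983).

**Imperfect samplers.** Now let step $k$ use a learned conditional $p_{\theta^{(k)}}$ in place of the exact posterior in (1). Assume only that

$$\mathbb E_{Z\sim P_{\widehat Y}}\,\mathrm{d_{TV}}\big(p_{\theta^{(k)}}(\cdot\mid Z),\,\mathbf B^{P_X^k}(\cdot\mid Z)\big)\le\varepsilon\quad\text{for every }k. \tag{5}$$

We take $P_X^0\ge\rho P_X$, a condition that every iterate satisfies after one step. The errors may be adversarial, and the iterates need not converge.

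**Theorem 2** (Error accumulation). *Suppose that (5) holds, the misalignment is at most $\delta$, and $\eta=\delta+\varepsilon\in(0,1/2]$.*

*(a) If $\rho>1/2$, then $\mathrm{d_{TV}}(P_X^k,P_X)\le(2-2\rho)^k+\frac{1-\rho}{2\rho-1}\,\eta$.*

*(b) If $\rho\le1/2$ and $k\ge2\lceil\rho^{-1}\log(1/\eta)\rceil$, then*

$$\mathrm{d_{TV}}(P_X^k,P_X)\le C_\rho\,\eta^{\alpha(\rho)}\log^2(1/\eta),$$

*where $C_\rho$ depends only on $\rho$.*

*(c) Even when $P_Y=P_X$, there are runs satisfying (5) whose limits meet the lower bounds of Theorem 1 with $\varepsilon$ in place of $\delta$.*

The proof is in Appendix D.

## 5 GAUSSIAN NOISE AND RANDOM MASKING

The extremal channels in Theorem 1 are built for the purpose. The threshold, however, is the same for two standard channels. Random masking here replaces each coordinate independently by a blank symbol with probability $p_{\rm mask}$. For $\rho<1/2$, set

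$$\ell=\log\frac{1-\rho}{\rho},\qquad \alpha_G=\frac12+\frac{\pi}{2\sqrt{\pi^2+\ell^2}}<1.$$

**Theorem 3** (Amplification for standard channels). *Fix $\rho<1/2$. There is $c_\rho>0$ such that the following holds for all sufficiently small $\delta$. Let $\widehat{\mathbf Q}$ be either*

*(a) additive Gaussian noise on $\mathbb R$ with any positive variance, or*

*(b) random masking on $\mathbb R^d$ with any $p_{\rm mask}\in(0,1)$, where $d$ is sufficiently large given $\rho$, $\delta$ and $p_{\rm mask}$.*

*Then there are $P_X,P_Y$ with $\mathrm{d_{TV}}(P_X,P_Y)\le\delta$ for which the iterates started at $P_X$ converge to a fixed point with bias at least $c_\rho\,\delta^{\alpha_G}$.*

The proof is in Appendix E. Together with Theorem 1(a), this shows that the worst-case bias for both families is linear above $\rho=1/2$ and polynomially amplified below it.

## APPENDIX CONTENTS

- A. Population Setup and Notation
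- B. Upper Bounds at Fixed Points
- C. Matching Lower Bounds
- D. Inexact Iterations
- E. Standard Channels
- F. Discussion

## A POPULATION SETUP AND NOTATION

Set

$$\lambda=\frac{\rho}{1-\rho},\qquad\kappa=\sqrt\lambda,\qquad p=1/\alpha(\rho).$$

Given a reference prior $\Pi$, draw $X\sim\Pi$ and $Z\sim\widehat{\mathbf Q}(\cdot\mid X)$. Expectations and norms refer to this joint law. Define

$$Af=\mathbb E[f(X)\mid Z],\qquad A^*g=\mathbb E[g(Z)\mid X].$$

These operators are adjoint, preserve means, and contract every $L^r$ norm. Bayes' rule gives

$$\widehat{\mathbf Q}_\#(f\,\Pi)=(Af)\,\Pi_Z,\qquad \mathbf B^\Pi_\#(g\,\Pi_Z)=(A^*g)\,\Pi. \tag{6}$$

**Lemma 1** (Linear form of the fixed-point equation). *Let the reference prior $\Pi$ be a fixed point of an instance with misalignment at most $\delta$. Write $P_X=(1+u)\Pi$, $P_{\overline Y}=(1+w)\Pi_Z$ and $v=w-Au$. Then*

$$\lambda u+A^*w=0,\qquad\|v\|_1\le2\delta,\qquad-1\le u\le1/\lambda,\qquad w\ge-1. \tag{7}$$

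*The bias equals $\frac12\|u\|_1=\mathbb E[u_-]$. If the channel is deterministic, the bias equals $1-\rho$ times the misalignment.*

*Proof.* Since $\Pi\ge\rho P_X$, the density $1+u$ exists and is at most $1/\rho$. By (6), the equation $\mathcal T(\Pi)=\Pi$ reads $\rho(1+u)+(1-\rho)(1+A^*w)=1$. Also $P_{\overline Y}-P_{\widehat Y}=v\,\Pi_Z$. This gives (7).

For a deterministic channel, $A^*$ is an isometry and $AA^*w=w$. Hence $v=(1+1/\lambda)w$ and $\|u\|_1=\|w\|_1/\lambda=(1-\rho)\|v\|_1$. □

**Lemma 2** (The critical exponent). *Let $\rho<1/2$. Then $1/2<\alpha<1$ and*

$$t^{p-1}-t\le\kappa(1+t^p)\qquad\text{for all }t\in[0,1]. \tag{8}$$

*Moreover, there is $q\in[e^2,e^{2/(1-\alpha)}]$ such that $t=q^{-\alpha}$ satisfies*

$$\kappa(1+q)\,t=1-qt^2. \tag{9}$$

*Proof.* The function $s^{-1}\operatorname{arsinh}(\kappa\cosh s)$ is positive, tends to $\infty$ at $0$, and tends to $1$ at $\infty$. Since $\kappa<1$, it is below $1$ for large $s$. So its infimum $\theta=2\alpha-1$ lies in $(0,1)$ and is attained at some $s_*$. Thus

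$$\sinh(\theta s)\le\kappa\cosh s\quad\text{for all }s\ge0,\qquad\text{with equality at }s_*.$$

Substituting $t=e^{-2\alpha s}$ gives (8). The equality at $s_*$ is (9) with $q=e^{2s_*}$.

The derivatives also agree at $s_*$, so $\tanh s_*=\theta\coth(\theta s_*)$. From $1/x\le\coth x\le1+1/x$ we get $1/s_*\le\tanh s_*\le\theta+1/s_*$. Since $1-1/s_*\le\tanh s_*\le1$, it follows that $1\le s_*\le2/(1-\theta)=1/(1-\alpha)$. □

## B UPPER BOUNDS AT FIXED POINTS

Use the notation of Lemma 1, and put $f=u(X)$ and $g=w(Z)/\kappa$. For an odd, continuous, nondecreasing function $\phi$, define

$$\Gamma_\phi(x,y)=(\kappa x+y)\phi(x)+(\kappa y-x)\phi(y).$$

If $a=\max(|x|,|y|)$ and $b=\min(|x|,|y|)$, then for one choice of sign

$$\Gamma_\phi(x,y)=\kappa\big(a\phi(a)+b\phi(b)\big)\pm\big(a\phi(b)-b\phi(a)\big). \tag{10}$$

**Lemma 3** (Test inequality). *Suppose $T\ge1/\kappa$ and $\kappa\phi(T)\ge\phi(1)$. Then $\bar g=\min(g,T)$ satisfies*

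$$\mathbb E\,\Gamma_\phi(f,\bar g)\le2\delta\,\phi(T).$$

*Proof.* We have $|\bar g|\le T$, because $g\ge-1/\kappa$. Conditioning on $X$ and on $Z$ respectively, (7) gives

$$\mathbb E[(\kappa f+g)\phi(f)]=0,\qquad\mathbb E[(\kappa g-f)\phi(\bar g)]=\mathbb E[v\,\phi(\bar g)]\le2\delta\,\phi(T).$$

The sum of the two left sides is

$$\mathbb E\,\Gamma_\phi(f,\bar g)+\mathbb E\big[(g-T)_+\big(\phi(f)+\kappa\phi(T)\big)\big].$$

The last term is nonnegative because $\phi(f)\ge-\phi(1)$. □

**Lemma 4** (Two-point inequality). *Let $\rho<1/2$, $\tau>0$ and $\phi(x)=x\max(|x|,\tau)^{p-2}$. Then $\Gamma_\phi\ge0$ on $\mathbb R^2$. On $[-\tau,\tau]^2$ we have $\Gamma_\phi(x,y)=\kappa\tau^{p-2}(x^2+y^2)$.*

*Proof.* The second claim holds because $\phi$ is linear on $[-\tau,\tau]$. For the first, assume $a>0$ and put $t=b/a$ and $r=\phi(b)/\phi(a)$. On $(0,\infty)$, the ratio $\phi(x)/x$ is nonincreasing and $\phi(x)/x^{p-1}$ is nondecreasing. Hence $t\le r\le t^{p-1}$. Using (10), then $\kappa t<1$, then (8),

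$$\frac{\Gamma_\phi(x,y)}{a\phi(a)}\ge\kappa+t-r(1-\kappa t)\ge\kappa(1+t^p)-(t^{p-1}-t)\ge0.\qquad\square$$

*Proof of the upper bound in Theorem 1(a).* By (7), $\lambda\|u\|_1\le\|w\|_1\le\|u\|_1+2\delta$. The bias is therefore at most $\delta/(\lambda-1)=\frac{1-\rho}{2\rho-1}\delta$. □

*Proof of the upper bound in Theorem 1(b).* Here $\kappa=1$. For small $\delta$, set

$$L=\log(1/\delta),\qquad\Lambda=\frac L{\log L},\qquad t_0=\frac{2\log L}{\Lambda},\qquad\phi(x)=\operatorname{sgn}(x)\Big[\Lambda+\log\frac{|x|}\delta\Big]_+ .$$

The two possible values in (10) are

$$\Gamma_-=a\big(\phi(a)-\phi(b)\big)+b\big(\phi(a)+\phi(b)\big),\qquad\Gamma_+=(a-b)\phi(a)+(a+b)\phi(b).$$

Both are nonnegative. Suppose $a\ge\delta$, so that $\phi(a)\ge\Lambda$.

- If $b\le t_0a$, then $\Gamma_-\ge a\min\{\Lambda,\log(1/t_0)\}$ and $\Gamma_+\ge(1-t_0)a\Lambda$. In this case $a\ge(a+b)/(1+t_0)$.
- If $b>t_0a$, then $\Gamma_-\ge b\Lambda\ge2a\log L$ and $\Gamma_+\ge(a+b)(\Lambda-\log(1/t_0))$.

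Since $\log(1/t_0)\sim\log L$, we obtain, uniformly in $x$ and $y$,

$$\Gamma_\phi(x,y)\ge(1-o(1))\,(|x|+|y|-2\delta)\log L.$$

This also holds when $a<\delta$, because the right side is then negative. Lemma 3 with $T=1$ and $\phi(1)=L+\Lambda$ now gives

$$\mathbb E|f|+\mathbb E|\bar g|\le(2+o(1))\,\delta L/\log L.$$

Finally, $u\le1$ implies $(g-1)_+\le|v|$. Together with $u=-A^*w$, this gives $\mathbb E|f|\le\mathbb E|g|\le\mathbb E|\bar g|+2\delta$. The bias $\frac12\mathbb E|f|$ is thus at most $(\frac12+o(1))\,\delta L/\log L$. □

*Proof of the upper bound in Theorem 1(c).* Let $D=2\delta/\lambda$ and $H=\max(|f|,|g|)$. The claim is trivial if $D>1$, so assume $D\le1$.

Lemma 3 with $\phi(x)=x$ and $T=1/\kappa>1$ gives $\mathbb E[f^2+\bar g^2]\le D$. Hence $\Pr(H>1)\le D$.

For $\tau\le1$, take $\phi$ from Lemma 4 and $T=\kappa^{-1/(p-1)}\ge1/\kappa$. Then $\phi(1)=1$ and $\phi(T)=1/\kappa$. On the event $\{\tau/2<H\le\tau\}$ we have $\Gamma_\phi(f,\bar g)\ge\kappa\tau^p/4$, and elsewhere $\Gamma_\phi\ge0$. Lemma 3 yields

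$$\Pr(\tau/2<H\le\tau)\le4D\tau^{-p}.$$

Let $n\ge0$ be the least integer with $2^{-n}\le D^\alpha$. Since $u_-\le1$, summing over dyadic values of $\tau$ gives

$$\mathbb E[u_-]\le\mathbb E\min(H,1)\le D+4D\sum_{i=0}^{n-1}2^{i(p-1)}+2^{-n}\le\Big(2+\frac4{1-2^{1-p}}\Big)D^\alpha.$$

Because $1-2^{1-p}\ge(p-1)/2$, this is at most $10D^\alpha/(p-1)$. Now use $p-1\ge1-\alpha$ and $D\le2\delta/\rho$, and recall that the bias never exceeds $1$. □

## C MATCHING LOWER BOUNDS

We choose the fixed point first and then construct data that lead to it. The convergence step below adapts the classical entropy argument for EM (Csiszár & Tusnády, 1984).

**Lemma 5** (Realizing a fixed point). *Fix $\Pi$ and $\widehat{\mathbf Q}$. Let $y$ be a mean-zero function of $X$, let $u=-A^*Ay/\lambda$, and suppose $|y|,|u|\le1/2$. Set $P_X=(1+u)\Pi$ and $P_Y=(1+y)\Pi$. Then $\Pi$ is a fixed point, and the iterates started at $P_X$ satisfy*

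$$D_{\rm KL}(\Pi\|P_X^k)\le(1-\rho/2)^kD_{\rm KL}(\Pi\|P_X).$$

*Proof.* Put $a=1+u$ and $b=1+Ay$, so that $P_{\overline Y}=b\,\Pi_Z$. By construction $\rho a+(1-\rho)A^*b=1$, which is the fixed-point equation.

The densities $r_k=\mathrm dP_X^k/\mathrm d\Pi$ satisfy

$$r_{k+1}=\rho a+(1-\rho)\,r_k\,A^*(b/Ar_k).$$

By induction each is bounded and bounded away from zero. Given $X$, the right side is a weighted average of $1$ and the values $r_k(X)/Ar_k(Z)$. Its weights sum to $\rho a+(1-\rho)A^*b=1$. Jensen's inequality and $\log x\le x-1$ give

$$\mathbb E\log r_{k+1}\ge(1-\rho)\,\mathbb E\big[b\,(\log r_k-Ar_k+1)\big]=-\mathbb E\big[(1-\rho a)(r_k-1-\log r_k)\big].$$

Here $r_k-1-\log r_k$ is nonnegative and has mean $-\mathbb E\log r_k=D_{\rm KL}(\Pi\|P_X^k)$. Since $a\ge1/2$, the claim follows. □

### C.1 A Pair of Weighted Paths

Fix $N\ge1$ and $q\ge2$, and let $t\in(0,1)$ solve (9). Such a root exists for every $\kappa>0$, and it satisfies $\kappa t\le1/(1+q)$.

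Take two paths with vertices $(\pm,j)$ for $0\le j\le2N$. Even vertices are inputs and odd vertices are outputs. The edge from $(\pm,j)$ to $(\pm,j+1)$ has weight $q^j$. Write $m_j$ for the total weight at $(\pm,j)$. Add one shared output $\bot$, and join it to both inputs $(\pm,2N)$ with the weight that makes

$$m_{2N}=\frac{q^{2N-1}}{\kappa t}\ge q^{2N}.$$

Dividing the edge weights by their sum $W$ gives a joint law of $(X,Z)$, and hence a prior $\Pi$ and a channel $\widehat{\mathbf Q}$. Note that $W=2\big(\sum_{j=0}^{2N-2}q^j+m_{2N}\big)\le4m_{2N}$.

Define $y_0(\pm,2i)=\pm(-1)^it^{2i}$ and $u_0=-A^*Ay_0/\lambda$. By symmetry, $\mathbb Ey_0=0$ and $Ay_0(\bot)=0$. Equation 9 gives

$$Ay_0(\pm,2i+1)=\pm(-1)^it^{2i}\,\frac{1-qt^2}{1+q}=\pm(-1)^i\kappa t^{2i+1}\qquad(0\le i<N).$$

Averaging once more gives

$$A^*Ay_0(\pm,2i)=\kappa t\cdot Ay_0(\pm,2i-1)=-\lambda\,y_0(\pm,2i)\qquad(1\le i\le N). \tag{11}$$

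For $i<N$ this uses (9) again. For $i=N$ it uses the choice of $m_{2N}$. Thus $u_0=y_0$ everywhere except at the two inputs $(\pm,0)$.

### C.2 Clean Weight at Least One Half

Let $\kappa\ge1$. Then $u_0(\pm,0)=\mp t/\kappa$, so Lemma 5 applies to $y=cy_0$ whenever $0<c\le1/2$. The resulting instance has $\mathrm{d_{TV}}(P_X,P_Y)\le c(1+t)/W$. Since $m_{2i}\ge q^{2i}$, its bias is at least $(c/W)\sum_{i=1}^N(qt)^{2i}$. If $\delta\le1/(2W)$, we may choose $c=\delta W/(1+t)$, which gives

$$\omega(\rho,\delta)\ge\frac{\delta}{1+t}\sum_{i=1}^N(qt)^{2i}. \tag{12}$$

*Proof of the lower bound in Theorem 1(a).* As $q\to\infty$, Equation 9 gives $t\to0$ and $qt\to1/\kappa$. Divide (12) by $\delta$ and let $\delta\to0$, then $q\to\infty$, then $N\to\infty$. This gives $\liminf_{\delta\to0}\omega/\delta\ge\sum_{i\ge1}\lambda^{-i}=1/(\lambda-1)$. □

*Proof of the lower bound in Theorem 1(b).* Take $q=L=\log(1/\delta)$ and $N=\lfloor(L-\log16)/(2\log L)\rfloor$. With $\kappa=1$, Equation 9 gives $qt=1-t-qt^2\ge1-2/q$. For small $\delta$ it follows that $W\le4q^{2N}/(qt)\le8q^{2N}\le1/(2\delta)$. Since $N=o(q)$, every term of the sum in (12) is $1-o(1)$, uniformly in $i$. Hence $\omega(1/2,\delta)\ge(1-o(1))\,\delta N$. □

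### C.3 Clean Weight Below One Half

*Proof of the lower bound in Theorem 1(c).* Take $q$ and $t=q^{-\alpha}$ from Lemma 2. To obtain the right dependence on $\rho$, extend each path by an output $(\pm,-1)$ and an input $(\pm,-2)$. Give both new path edges weight $\kappa$, and join $(\pm,-2)$ to $\bot$ with weight $1/\kappa-\kappa$. Now

$$m_{-2}=1/\kappa,\qquad m_0=1+\kappa,\qquad m_{2N}\le W\le8m_{2N}.$$

Set $r=t+\kappa+\kappa^2\le3$ and $y_0(\pm,-2)=\mp(1+2r)$. Then $Ay_0(\pm,-1)=\mp r$, and

$$A^*Ay_0(\pm,0)=\pm\frac{\kappa t-\kappa r}{1+\kappa}=\mp\lambda,\qquad A^*Ay_0(\pm,-2)=\mp\lambda r.$$

Equation 11 is unaffected. So $u_0=y_0$ except at $(\pm,-2)$, where $|y_0-u_0|=1+3r\le10$. Both functions are bounded by $7$, and we apply Lemma 5 to $y=y_0/14$.

The signed measure $P_Y-P_X$ puts opposite masses, each of size at most $1/(\kappa W)$, on the inputs $(\pm,-2)$. Their contributions at $\bot$ cancel, and only a fraction $\lambda$ of each reaches $(\pm,-1)$. Therefore

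$$\mathrm{d_{TV}}(P_X,P_Y)\le q^{1-2N},\qquad\mathrm{d_{TV}}(P_{\widehat Y},P_{\overline Y})\le\lambda q^{1-2N},\qquad\mathrm{d_{TV}}(\Pi,P_X)\ge\frac{m_{2N}t^{2N}}{14W}\ge\frac{q^{-2N\alpha}}{112}. \tag{13}$$

Choose the least $N\ge1$ with $\lambda q^{1-2N}\le\delta$. Then $q^{-2N}\ge q^{-3}\min\{1,\delta/\lambda\}$. The stated bound follows from $q\le e^{2/(1-\alpha)}$ and $\lambda\le2\rho$. Choosing instead the least $N\ge1$ with $q^{1-2N}\le\delta$ gives the version with $\mathrm{d_{TV}}(P_X,P_Y)\le\delta$. □

## D INEXACT ITERATIONS

In this appendix the reference prior for $A$, $A^*$ and all norms is $P_X$. Let $M=(1-\rho)(\mathrm{Id}-A^*A)$. Since $0\preceq A^*A\preceq\mathrm{Id}$ on $L^2$, we have $\|M\|_{2\to2}\le1-\rho$.

**Lemma 6** (Powers at the critical exponent). *If $\rho\le1/2$, then $\|M^j\|_{p\to p}\le2e^3j$ for every $j\ge1$.*

*Proof.* For $\rho=1/2$ we have $p=1$ and $\|M\|_{1\to1}\le1$. Assume $\rho<1/2$. Consider pairs $F=(f,g)$ of complex functions of $X$ and of $Z$, with $\|F\|^p=\|f\|_p^p+\|g\|_p^p$. The operator $\mathsf S(f,g)=(A^*g,Af)$ is a contraction.

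For $\|F\|=1$, the functional $F'=(\bar f|f|^{p-2},\bar g|g|^{p-2})$ has norm one and $\langle F,F'\rangle=1$. Here the bar is complex conjugation. Moreover,

$$\langle\mathsf SF,F'\rangle=\mathbb E\big[g\bar f|f|^{p-2}+f\bar g|g|^{p-2}\big].$$

The imaginary part has absolute value at most $\mathbb E\big||g||f|^{p-1}-|f||g|^{p-1}\big|$, which is at most $\kappa$ by (8). So this number lies in the convex set

$$\Omega=\{z\in\mathbb C:|z|\le1,\ |\operatorname{Im}z|\le\kappa\}.$$

It follows that $\|(z-\mathsf S)F\|\ge\operatorname{dist}(z,\Omega)$ for every $z$. Boundary points of the spectrum are approximate eigenvalues, so the spectrum lies in $\Omega$. Outside $\Omega$ we thus have $\|(z-\mathsf S)^{-1}\|\le1/\operatorname{dist}(z,\Omega)$.

For $z=x+iy\in\Omega$,

$$|1-z^2|^2=(1+y^2)^2-x^2(2-x^2-2y^2)\le(1+\lambda)^2=(1-\rho)^{-2}.$$

On the contour at distance $1/j$ from $\Omega$, we therefore have $(1-\rho)|1-z^2|\le1+3/j$. This contour has length at most $4\pi$. Cauchy's formula bounds the norm of $(1-\rho)^j(\mathrm{Id}-\mathsf S^2)^j$ by $2j(1+3/j)^j\le2e^3j$. Finally, $\mathsf S^2(f,0)=(A^*Af,0)$. □

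*Proof of Theorem 2.* Let $R^k=\mathbf B^{P_X^k}_\#P_{\widehat Y}$. By (5) and data processing, the actual reconstruction law at step $k$ is within $\eta$ of $R^k$. Equation 3 gives $e_{k+1}\le(1-\rho)(2e_k+\eta)$, which proves (a).

For (b), set $J=\lceil\rho^{-1}\log(1/\eta)\rceil$, so that $(1-\rho)^J\le\eta$. All implied constants depend only on $\rho$.

*Step 1: the KL error.* Let $\mathcal E_k=D_{\rm KL}(P_X\|P_X^k)$ and $\Pi'=\rho P_X+(1-\rho)R^k$. Identify measures with their densities relative to a common dominating measure. Since $P_X^{k+1}\ge\rho P_X$,

$$\mathcal E_{k+1}-D_{\rm KL}(P_X\|\Pi')=\int P_X\log\frac{\Pi'}{P_X^{k+1}}\le\frac1\rho\int(\Pi'-P_X^{k+1})_+\le\frac\eta\rho.$$

Combining this with (2) and $\mathcal E_0\le\log(1/\rho)$ gives

$$\mathcal E_k\le(1-\rho)^k\log(1/\rho)+\eta/\rho^2. \tag{14}$$

In particular, $\mathcal E_k=O(\eta)$ for $k\ge J$.

*Step 2: linearization.* Fix $k\ge J$. Let $1+\tilde h_k$ be the density of the part of $P_X^k$ that is absolutely continuous with respect to $P_X$. Put $h_k=\min(\tilde h_k,1)\in[\rho-1,1]$, and write $P_X^k=(1+h_k)P_X+\Xi_k$ with $\Xi_k\ge0$.

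The divergence $\mathcal E_k$ equals $\mathbb E[\tilde h_k-\log(1+\tilde h_k)]$ plus the singular mass of $P_X^k$. Since $x-\log(1+x)\ge\frac14\min(x^2,|x|)$, the total mass $|\Xi_k|$ satisfies

$$\|h_k\|_2^2+|\Xi_k|\le4\mathcal E_k=O(\eta). \tag{15}$$

Let $r=\mathrm dP_{\widehat Y}/\mathrm d(\widehat{\mathbf Q}_\#P_X^k)$, which we may take in $[0,1/\rho]$. Then $R^k$ has density $\int r(z)\,\widehat{\mathbf Q}(\mathrm dz\mid x)$ relative to $P_X^k$.

Almost everywhere under $P_{\widehat Y}$ we have $r=1/(1+Ah_k+\chi)$. Here $\chi\ge0$ is the density of the absolutely continuous part of $\widehat{\mathbf Q}_\#\Xi_k$, so $\|\chi\|_1\le|\Xi_k|$. As $1+Ah_k\ge\rho$,

$$|r-1+Ah_k|\le(Ah_k)^2/\rho+\chi/\rho^2.$$

By (15), the right side has mean $O(\eta)$. The measure $\Xi_k$ contributes mass at most $|\Xi_k|/\rho$ to $R^k$, and $\|h_kA^*Ah_k\|_1\le\|h_k\|_2^2$. Hence $R^k$ differs from $(1+h_k-A^*Ah_k)P_X$ by $O(\eta)$ in total variation norm. Applying (15) at step $k+1$ as well, we conclude that

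$$h_{k+1}=Mh_k+\zeta_k,\qquad\|\zeta_k\|_1=O(\eta).$$

Since $|h_k|,|h_{k+1}|\le1$, we also have $\|\zeta_k\|_\infty\le3$. Therefore $\|\zeta_k\|_p=O(\eta^\alpha)$.

*Step 3: summation.* For $k\ge2J$, unroll the last $J$ steps and apply Lemma 6:

$$\|h_k\|_1\le\|M^Jh_{k-J}\|_2+\sum_{j=0}^{J-1}\|M^j\zeta_{k-1-j}\|_p\le\eta+O(J^2\eta^\alpha).$$

Together with (15), this proves (b).

For (c), take an instance from Appendix C with misalignment at most $\varepsilon$. A maximal coupling gives a kernel that maps $P_{\widehat Y}$ to $P_{\overline Y}$ and changes its input with probability at most $\varepsilon$. Replace $P_Y$ by $P_X$, and let each $p_{\theta^{(k)}}$ apply this kernel followed by the exact posterior. Condition (5) holds, and the iterates are those of the original instance. □

## E STANDARD CHANNELS

### E.1 Gaussian Noise

*Proof of Theorem 3(a).* By scaling, assume the noise has variance one. Set

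$$\beta=\sqrt{\frac{2(\pi^2+\ell^2)}\ell},\qquad\gamma=\frac\beta2+\frac\pi{\sqrt{2\ell}}+i\sqrt{\frac\ell2}.$$

Then $\gamma^2-\beta\gamma=-\ell+i\pi$, so $e^{\gamma^2-\beta\gamma}=-\lambda$. Also $\operatorname{Re}\gamma=\alpha_G\beta$. Let the reference prior $\Pi$ have density $\beta e^{-\beta x}$ on $[0,\infty)$.

*Step 1: an approximate eigenfunction.* The posterior given $Z=z$ is the law of $G_z\sim\mathcal N(z-\beta,1)$ conditioned on $G_z\ge0$. We claim that

$$\mathbb E[e^{\gamma G_z}\mid G_z\ge0]-\mathbb E[e^{\gamma G_z}]$$

is bounded in $z$. For $z\le\beta$, each term is bounded in modulus by the corresponding expectation of $e^{(\operatorname{Re}\gamma)G_\beta}$, by stochastic monotonicity. For $z\ge\beta$, the difference has modulus at most $2\Pr(G_z<0)\,(1+|\mathbb Ee^{\gamma G_z}|)$. This is bounded because the Gaussian tail decays faster than any exponential.

Now $\mathbb Ee^{\gamma G_z}=e^{\gamma(z-\beta)+\gamma^2/2}$, and $A^*$ maps this function to $e^{\gamma^2-\beta\gamma}e^{\gamma x}=-\lambda e^{\gamma x}$. So for $V(x)=\operatorname{Re}e^{\gamma x}$, the function $(\lambda+A^*A)V$ is bounded.

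*Step 2: an exact eigenfunction.* The operator $\lambda+A^*A$ is invertible on $L^2$. Choose $V_1\in L^2$ with $(\lambda+A^*A)V_1=(\lambda+A^*A)V$, and put $U=V-V_1$. Then

$$A^*AU=-\lambda U.$$

Since $1/2<\alpha_G<1$, we have $V\in L^1\setminus L^2$, so $U$ is a nonzero element of $L^1$. Taking means gives $\mathbb EU=0$. The exponential tail of $\Pi$ and Chebyshev's inequality for $V_1$ give $\Pi(|U|>T)=O(T^{-1/\alpha_G})$ as $T\to\infty$.

*Step 3: truncation.* Clip $U$ to $[-T,T]$ and subtract the mean, obtaining $U_T$. Integrating the tail bound gives $\|U-U_T\|_1=O(T^{1-1/\alpha_G})$. Set $y=\lambda U_T/(4T)$ and $u=-A^*Ay/\lambda$. Both are bounded by $1/2$, so Lemma 5 applies. Moreover,

$$\|y-u\|_1=\frac{\|(\lambda+A^*A)(U_T-U)\|_1}{4T}=O(T^{-1/\alpha_G}),\qquad\|u\|_1\ge\|y\|_1-\|y-u\|_1\ge\frac cT$$

for some $c>0$ and all large $T$. Take $T$ to be a sufficiently large constant multiple of $\delta^{-\alpha_G}$. Then $\mathrm{d_{TV}}(P_X,P_Y)\le\delta/2$, and the bias is at least a positive constant times $\delta^{\alpha_G}$. □

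### E.2 Random Masking

*Proof of Theorem 3(b).* Keep $\Pi$, $y$ and $u$ from the preceding proof. We embed that instance in the pixel mean. Draw $S\sim\Pi$ and independent standard Gaussians $\xi_1,\dots,\xi_d$ with average $\bar\xi$. Set

$$X_i=S+\sigma_d(\xi_i-\bar\xi),\qquad\sigma_d^2=d\,\frac{1-p_{\rm mask}}{p_{\rm mask}}.$$

Use the law of $X$ as reference prior, and let $A_d$ be the corresponding operator for the masking channel. The coordinates of $X$ average to $S$, so $y_d(X)=y(S)$ is well defined. Put $u_d=-A_d^*A_dy_d/\lambda$. Since $|y|\le\lambda/2$, Lemma 5 applies. It suffices to show that $u_d(X)-u(S)\to0$ in $L^2$ as $d\to\infty$. The bias and $\mathrm{d_{TV}}(P_X,P_Y)$ then converge to their values in the Gaussian instance.

Let $I$ be the set of visible coordinates. With probability tending to one, $0<|I|<d$. The visible coordinates average to $S+G_I$, where $G_I=\sigma_d(\bar\xi_I-\bar\xi)$ and $\bar\xi_I$ is the average over $I$. Given $I$, their deviations from this average are independent of $(S,G_I)$. Hence

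$$A_dy_d(Z)=F(v_I,S+G_I),\qquad v_I=\operatorname{Var}(G_I\mid I).$$

Here $F(v,z)$ is the posterior mean of $y(S)$ after observing $z$ under Gaussian noise of variance $v$. It is bounded and jointly continuous for $v>0$.

Apply a second, independent mask $I'$ to the same $X$, obtaining $Z'$. Given the masks, $(G_I,G_{I'})$ is centered Gaussian and independent of $S$. By the law of large numbers,

$$v_I=\sigma_d^2\Big(\frac1{|I|}-\frac1d\Big)\to1,\qquad\operatorname{Cov}(G_I,G_{I'}\mid I,I')=\sigma_d^2\Big(\frac{|I\cap I'|}{|I||I'|}-\frac1d\Big)\to0$$

in probability. Let $G,G'$ be standard Gaussians, independent of each other and of $S$. Since $Z$ and $Z'$ are independent given $X$,

$$\begin{aligned}\lambda^2\,\mathbb E\big(u_d(X)-u(S)\big)^2&=\mathbb E\big[(A_dy_d(Z)+\lambda u(S))(A_dy_d(Z')+\lambda u(S))\big]\\&\to\mathbb E\big[(F(1,S+G)+\lambda u(S))(F(1,S+G')+\lambda u(S))\big].\end{aligned}$$

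The limit is zero because $\mathbb E[F(1,S+G)\mid S]=A^*Ay(S)=-\lambda u(S)$. □

## F DISCUSSION

Theorem 1 turns alignment into a quantitative requirement. For $\rho\le1/4$, guaranteeing a small bias $b$ on every instance requires misalignment of order $\rho\,b^{1/\alpha(\rho)}$, and that order suffices. Amplification also takes time. From $P_X^0=P_X$, Equation 3 gives $e_k\le2^k\delta$, so a fixed number of iterations keeps the bias linear. In our examples, Lemma 5 shows that $O_\rho(\log(1/\delta))$ iterations produce the full effect.

These are worst-case population results in total variation. They do not measure amplification on any image dataset, and we do not derive the sampler error $\varepsilon$ from a sample size. Two gaps remain. We do not know whether the logarithmic factor in Theorem 2(b) is needed for $\rho<1/2$. For Gaussian noise and masking, we have located the optimal exponent only within $[\alpha(\rho),\alpha_G]$.
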